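# Asymptotically Largest Compressed Sensing Matrices with Sparse Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest number $n$ of columns in an $m$-row matrix that satisfies RIP of order $k$ with constant $\delta$ and has unit-norm columns with at most $w$ nonzero elements. Let $q=m/w$ and $\rho=\delta w/k$. For fixed $0<\delta<1$, when $q\to\infty$, $k\ge\ln^{10}m$ and $q^\rho\ge m$, we show that the answer is $k\,q^{O(1)}\big((2+o(1))q\big)^\rho$ for real matrices, and that $\{0,1,-1\}$ elements attain it. For complex matrices, the factor $2$ is replaced by $\sqrt{4\pi\ln q}$. In addition, for $q$ a power of two and integers $r<w\le 2q$, we construct deterministic $\{0,1,-1\}$ matrices with coherence at most $r/w$ and $2^rq^{r+1}$ columns, which is $2^r$ times the size of DeVore's matrices.

## I. Introduction

Compressed sensing recovers a $k$-sparse vector $\mathbf x_{n\times1}$ from $m\ll n$ samples $\mathbf y=\mathbf A\mathbf x$. The cost of the sampler depends on the number of rows of $\mathbf A$ and on its *column weight* $w$, the largest number of nonzero elements in a column. A change in one element of the signal affects at most $w$ samples.

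The usual measure of quality is the Restricted Isometry Property (RIP) [1]. Let $\delta_k^-$ and $\delta_k^+$ be the smallest nonnegative numbers such that
$$(1-\delta_k^-)\|\mathbf x\|^2\le\|\mathbf A\mathbf x\|^2\le(1+\delta_k^+)\|\mathbf x\|^2$$
for all $k$-sparse $\mathbf x$. The matrix has RIP of order $k$ with constant $\delta$ if both numbers are at most $\delta$. Unless otherwise stated, columns have unit norm. If the *coherence*, the largest absolute inner product of two columns, is $\mu$, then Gershgorin's theorem gives $\delta_k^\pm\le(k-1)\mu$.

We call a matrix *ternary* if each column has exactly $w$ nonzero elements, all equal to $\pm1/\sqrt w$. It has *block form* if the rows split into $w$ equal groups and each column has one nonzero element in each group.

In [2], DeVore constructed binary $p^2\times p^{r+1}$ matrices in block form with weight $p$ and coherence $r/p$. Amini and Marvasti [3], [4] enlarged them by writing the columns of a $\pm1$ matrix, obtained from a BCH code, on the support of each binary column. Other ternary designs use Euler squares [5], existing binary matrices [6], or constant weight codes [7]. The construction in [3] leaves open how much can be gained from signs, and whether real or complex elements would gain more. The closest result on the negative side is due to Nelson and Nguyen [8]. For small constant $\delta$ and $n$ sufficiently larger than $m$, they proved $w=\Omega\big(\min\{m,\ k\ln(n/k)/\ln B\}\big)$, where $B=m/(k\ln(n/k))$. On the positive side are the sparse random matrices of Kane and Nelson [9] and the trade-off between rows and weight found by Cohen [10]. These results leave a constant factor in $w$ undetermined, and therefore a constant factor in the exponent of $n$.

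In this paper we determine both the exponent and its base. Write $q=m/w$ and $\rho=\delta w/k$, and fix $0<\delta<1$. If $q\to\infty$, $k\ge\ln^{10}m$ and $q^\rho\ge m$, the largest possible numbers of columns over the real and complex fields are
$$
\begin{aligned}
N_{\mathbb R}&=k\,q^{O(1)}\big((2+o(1))\,q\big)^{\rho},\\
N_{\mathbb C}&=k\,q^{O(1)}\big((1+o(1))\,q\sqrt{4\pi\ln q}\,\big)^{\rho}.
\end{aligned}\tag{1}
$$
The ratio $q$ may grow arbitrarily slowly, so the result includes matrices with nearly the minimum number of rows. Ternary matrices attain the first formula. Thus, at this precision, real magnitudes add nothing to signs, while complex phases do. To our knowledge, the leading constant in this trade-off was not previously known.

Section II gives a deterministic ternary construction, and Section III compares it with a nonasymptotic bound for ternary matrices. Section IV proves (1) and derives the minimum column weight. Section V concludes the paper, and a moment calculation is left to the Appendix.

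## II. Matrix Construction via Reed–Solomon Codes

The method of [3] keeps DeVore's supports and puts several sign patterns on each. For $r=\lfloor p/k\rfloor$ and large $k$, Alon's rank bound [11] shows that an inserted $p$-row matrix of coherence below $1/(k-1)$ has at most $2^{O(r\log k/k+\log k)}$ columns. We obtain a factor $2^r$ by changing the supports as well: we use a field twice as large and let two field elements share a row with opposite signs. In coding terms, this is a Reed–Solomon code concatenated with a biorthogonal code. Such concatenations are classical for spherical codes [12]; what we add is their optimality for the present problem.

Let $q$ be a power of two and let $0\le r<w\le 2q$ be integers. The steps are as follows.

1. Choose a set $X$ of $w$ elements of $GF(2q)$ and a $GF(2)$-linear map $\tau:GF(2q)\to GF(2)$ with $\tau(1)=1$.
2. Index the rows by the pairs $(x,\{y,y+1\})$, with $x\in X$ and $y\in GF(2q)$.
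3. Index the columns by the polynomials $f$ over $GF(2q)$ with $\deg f\le r$ and $\tau(f(0))=0$. This selects one polynomial from each pair $\{f,f+1\}$.
4. For each $x\in X$, put $(-1)^{\tau(f(x))}/\sqrt w$ in row $(x,\{f(x),f(x)+1\})$ of column $f$. All other elements are zero.

**Theorem 1.** *The result is a ternary $wq\times2^rq^{r+1}$ matrix in block form with coherence at most $r/w$. If $w=p=q-1$ and $r\ge2$, it has a ternary submatrix in block form with $p^2$ rows, weight $p$ and at least $\frac13\,2^r(p+1)^{r+1}$ columns.*

**Proof.** Two columns $f\ne g$ use the same row above $x$ exactly when $f(x)-g(x)\in\{0,1\}$. Their signs agree in the first case and differ in the second. Hence
$$w\langle\mathbf a_f,\mathbf a_g\rangle=\#\{x\in X:(f-g)(x)=0\}-\#\{x\in X:(f-g)(x)=1\}.$$
By step 3, $f-g$ is neither the constant $0$ nor the constant $1$. Both counts therefore lie in $[0,r]$, and their difference lies in $[-r,r]$.

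For the second claim, keep the polynomials that avoid $\{0,1\}$ on $X$, and delete the rows $(x,\{0,1\})$. The condition is invariant under $f\mapsto f+1$. For a uniformly random polynomial of degree at most $r$, the events $f(x)\in\{0,1\}$ have probability $1/q$, and any three of them are independent. By Bonferroni's inequality, the retained fraction is at least
$$\sum_{j=0}^3\binom{q-1}{j}\Big(\frac{-1}{q}\Big)^j=\frac13+\frac1{2q}-\frac5{6q^2}+\frac1{q^3}\ge\frac13.\qquad\square$$

## III. Bounds for Matrices with $\{0,1,-1\}$ Elements

Our upper bounds count the columns that are close to a sparse test vector, as in Johnson's bound [13] and in [8]. The next lemma shows that, for this count, RIP is essentially as restrictive as the coherence condition that implies it.

**Lemma 1.** *Let a real or complex matrix with unit columns satisfy $\delta_k^+\le(k-1)\mu$, where $k\ge2$ and $0\le\mu<1$. For any unit vector $\mathbf u$ and any $\alpha>\mu$, the number of columns with $|\langle\mathbf a,\mathbf u\rangle|^2\ge\alpha$ is at most*
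$$\max\Big\{k-1,\ \frac{1-\mu}{\alpha-\mu}\Big\}.$$

**Proof.** Suppose there are $L\ge k$ such columns. Multiply them by unimodular scalars so that their inner products with $\mathbf u$ are positive. Let $c$ be the average real part of their pairwise inner products.

The sum of a random $k$-subset of these columns has expected squared norm $k+k(k-1)c$, so $c\le\mu$. For the sum of all $L$ columns we then have
$$L^2\alpha\le\Big\|\sum\mathbf a_i\Big\|^2\le L+L(L-1)\mu,$$
which gives $L(\alpha-\mu)\le1-\mu$. $\square$

**Theorem 2.** *Let $0\le r<w$ and $k\ge2$ be integers. A ternary $m\times n$ matrix of weight $w$ with $\delta_k^+\le(k-1)r/w$ satisfies*
$$n\le\max\{k-1,w-r\}\;2^r\Big(\frac mw\Big)^{r+1}\exp\frac{r(r+1)}{2(w-r)}.$$
*If the matrix has block form, the exponential factor can be omitted.*

**Proof.** Take as test vectors all normalized $\{0,\pm1\}$ vectors of weight $r+1$, up to a global sign. There are $2^r\binom m{r+1}$ of them. Each column has squared inner product $(r+1)/w$ with $\binom w{r+1}$ test vectors. By Lemma 1, each test vector serves at most $\max\{k-1,w-r\}$ columns. The first claim follows from
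$$\binom m{r+1}\Big/\binom w{r+1}\le\Big(\frac mw\Big)^{r+1}\prod_{i=0}^r\Big(1+\frac i{w-r}\Big).$$

In block form, fix $r+1$ groups of rows and use only the $2^r(m/w)^{r+1}$ test vectors with one element in each of these groups. Every column is served by one of them. $\square$

For $k\le w$, the full matrix of Theorem 1 is therefore within a factor $w$ of the largest ternary matrix in block form with constant $(k-1)r/w$. When $2^r<w$, inserting a Hadamard matrix as in [3] remains the better construction.

Table I gives an example with the dimensions used in [3]. The BCH factor there is $2^{\tilde k}$ with $\tilde k=1+13+39+13=66$, the number of circular binary words of length 13 whose ones are separated by at least three zeros.

**Table I.** Number of columns divided by DeVore's $p^{r+1}$, for $p=8191$, $m=p^2$, $w=p$, $k=16$ and $r=511$.

| Matrix or bound | Factor |
|---|---|
| BCH insertion [3] | $2^{66}$ |
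| Theorem 1 | $>2^{509}$ |
| Theorem 2, block form | $<2^{524}$ |
| Theorem 2, arbitrary supports | $<2^{549}$ |

## IV. Matrices with Real or Complex Elements

We now allow arbitrary elements of $\mathbb F=\mathbb R$ or $\mathbb C$. Throughout this section $\delta>0$ is fixed, $q=m/w$, $\rho=\delta w/k$, and the parameters follow a sequence with
$$q\to\infty,\qquad k\ge\ln^{10}m,\qquad q^\rho\ge m.\tag{2}$$
Statements refer to sufficiently late terms of the sequence, and implied constants may depend on $\delta$. Define
$$\Lambda=\begin{cases}\ln(2q),&\mathbb F=\mathbb R,\\ \ln\big(q\sqrt{4\pi\ln q}\big),&\mathbb F=\mathbb C.\end{cases}$$
From (2) we obtain
$$\rho\ge1,\qquad w\ge k/\delta,\qquad \ln q\le\Lambda\le\ln m\le\rho\Lambda.\tag{3}$$
A *random phase* is a uniformly distributed element of $\{\zeta\in\mathbb F:|\zeta|=1\}$.

### A. Upper Bound on the Number of Columns

The new difficulty is that a column may have very unequal magnitudes. We show that test vectors with equal magnitudes still suffice, provided that their weight may vary.

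**Theorem 3.** *Assume (2). If an $m\times n$ matrix over $\mathbb F$ has unit columns, weight at most $w$ and $\delta_k^+\le\delta$, then*
$$\ln(n/k)\le(\rho+3)\Lambda+o(\rho).$$

**Proof.** Put $R=\delta w/(k-1)+1$, so that $\rho+1\le R=O(\rho)$. Call a unit vector $\mathbf u$ *close* to a column $\mathbf a$ if $|\langle\mathbf a,\mathbf u\rangle|^2\ge R/w$. By Lemma 1, no vector is close to more than $\max\{k,w\}=O(\rho k)$ columns.

Let $\mathbf u_t$ be supported on $t$ random distinct rows, with independent random phases divided by $\sqrt t$ as its elements. We will show that every column has some $t\le3R$ for which
$$-\ln\Pr\{\mathbf u_t\text{ is close to }\mathbf a\}\le(R+1)\Lambda+o(R)+O(\ln\ln m),\tag{4}$$
with error terms independent of the column.

Summing these probabilities over the columns and over $t\le3R$ gives
$$\ln(n/k)\le(R+1)\Lambda+o(\rho)+O(\ln(\rho\Lambda)).$$
Here $R\Lambda=(\rho+1)\Lambda+o(\rho)$ because $\Lambda=o(k)$, and $\ln(\rho\Lambda)\le\rho/\Lambda+2\ln\Lambda$. Thus (4) implies the theorem.

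To prove (4), fix a column. Let $b_1\ge\dots\ge b_w\ge0$ be its $w$ largest magnitudes multiplied by $\sqrt w$, so that $\sum b_i^2=w$. We measure the phases of $\mathbf u_t$ relative to those of $\mathbf a$, with arbitrary reference phases at zero elements.

*1) Large elements.* Let $j_0=\lfloor R\Lambda/\ln(3m)\rfloor$. By (3), $1\le j_0\le R$. Suppose that $b_j^2\ge4R/j$ for some $j\le j_0$. Then $\mathbf u_j$ is close whenever it occupies the $j$ largest positions and all its phases have real part at least $1/2$. This has probability at least $(3m)^{-j}\ge e^{-R\Lambda}$, which proves (4).

We may therefore assume that $b_j^2<4R/j$ for all $j\le j_0$. For $j\ge j_0$ this gives $b_j^2\le4R/j_0\le\ln m$. Put $j_1=\lceil w/\ln^3m\rceil$, which exceeds $j_0$, and let $d_i=\min\{b_i,b_{j_1}\}$. Then $d_i\le\sqrt{\ln m}$ and
$$\|\mathbf d\|^2\ge w-4R(1+\ln j_0)-j_1\ln m\ge w\big(1-O(\Lambda^{-2})\big).\tag{5}$$

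*2) Choice of positions.* Let $\bar d_j$ be the mean of $d_1,\dots,d_j$, and define
$$h(x)=1+\frac2\Lambda\ln\frac1x,\qquad F(x)=x\sqrt{h(x)},\qquad F(0)=0.$$
Choose $j$ to maximize $\bar d_j/\sqrt{h(j/w)}$, and call the maximum $\beta$. Since $\bar d_i$ is constant for $i\le j_1$ and $h$ is decreasing, we have $j\ge j_1$.

Let $\psi_i=w\big(F(i/w)-F((i-1)/w)\big)$. By the definition of $\beta$, each partial sum of $\mathbf d$ is at most the corresponding partial sum of $\beta\boldsymbol\psi$. As $\mathbf d$ is nonnegative and nonincreasing, summation by parts gives
$$\|\mathbf d\|^2\le\beta\langle\mathbf d,\boldsymbol\psi\rangle\le\beta\|\mathbf d\|\,\|\boldsymbol\psi\|.$$
Moreover,
$$\frac{\|\boldsymbol\psi\|^2}{w}\le\int_0^1F'(x)^2dx=\int_0^1\Big(h-\frac2\Lambda+\frac1{\Lambda^2h}\Big)dx\le1+\Lambda^{-2}.$$
Write $\bar d=\bar d_j$ and $h_*=h(j/w)\ge1$. Together with (5), these inequalities yield
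$$\bar d^{\,2}\ge\big(1-O(\Lambda^{-2})\big)h_*.\tag{6}$$

*3) Choice of phases.* Put $D=0$ in the real case and $D=1/(2\Lambda)$ in the complex case. Call $t$ phases *aligned* if their real parts are nonnegative and have mean at least $1-D/2$. We claim that
$$-\ln\Pr\{\text{aligned}\}\le t\big((1-D)\Lambda-\ln q+o(1)\big)+O(\ln\Lambda).\tag{7}$$

For real phases the probability is $2^{-t}$, as required. For complex phases, divide the angles $\theta_i\in[-\pi,\pi]$ into at most $t/\Lambda+1$ groups, each of size at most $2\Lambda$. In a group of size $s$, require $\sum\theta_i^2\le sD$. Since $sD\le1$ and $\cos\theta\ge1-\theta^2/2$, these requirements imply alignment. By the volume of the Euclidean ball and Stirling's formula, the probability for one group is
$$\frac{(\pi sD)^{s/2}}{(2\pi)^s\,\Gamma(s/2+1)}\ge\frac1{3\sqrt s}\Big(\frac e{4\pi\Lambda}\Big)^{s/2}.$$
Now $\frac12\ln(4\pi\Lambda/e)=(1-D)\Lambda-\ln q+o(1)$, so multiplying over the groups proves (7).

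*4) The test vector.* Take
$$t=\left\lceil\frac R{\bar d^{\,2}(1-D/2-\Lambda^{-2})^2}\right\rceil\le\big(1+D+O(\Lambda^{-2})\big)\frac R{h_*}+1,\tag{8}$$
where the inequality uses (6). Then $t\le3R$ and $t/j=O(\ln^3m/k)=o(1)$. The rows of $\mathbf u_t$ lie among the $j$ largest positions with probability at least
$$\Big(\frac{j-t}m\Big)^t=\exp\Big(-t\big(\ln q+\ln(w/j)+o(1)\big)\Big).$$

Condition on this event and on the independent event of alignment. Let $W$ be the average of $d_i\operatorname{Re}\zeta_i$ over the $t$ chosen rows, where $\zeta_i$ are the phases. It lies in $[0,\sqrt{\ln m}]$ and has expectation at least $\bar d(1-D/2)$. Hence
$$W\ge\bar d(1-D/2-\Lambda^{-2})$$
with conditional probability at least $\bar d\Lambda^{-2}/\sqrt{\ln m}\ge e^{-O(\ln\ln m)}$. In that case $|\langle\mathbf a,\mathbf u_t\rangle|\ge W\sqrt{t/w}\ge\sqrt{R/w}$, so $\mathbf u_t$ is close.

Up to $o(R)+O(\ln\ln m)$, the left side of (4) is therefore at most
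$$t\big((1-D)\Lambda+\ln(w/j)\big)\le t(1-D)\Lambda h_*\le R\Lambda+O(R/\Lambda)+\Lambda h_*,$$
by (8). Finally, $j\ge j_1$ gives $\Lambda h_*\le\Lambda+6\ln\ln m$, which proves (4). $\square$

### B. Matrices that Attain the Bound

We use the block ensemble of [9], with random phases. Take $w$ groups of $\lfloor q\rfloor$ rows and leave any remaining rows zero. Independently for each column and each group, choose a uniformly random row and put a random phase divided by $\sqrt w$ in it. The estimates below are unaffected by replacing $q$ with $\lfloor q\rfloor$, so we write $q$ for the group size.

Let $\mathbf E=\mathbf A^*\mathbf A-\mathbf I$. For fixed $\mathbf x$, the number $\mathbf x^*\mathbf E\mathbf x$ is the average of $w$ independent copies of
$$Y=\Big\|\sum_ix_i\mathbf s_i\Big\|^2-\|\mathbf x\|^2,$$
where the $\mathbf s_i$ are independent random standard basis vectors of $\mathbb F^q$ multiplied by random phases. The following estimate is proved in the Appendix.

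**Lemma 2.** *Fix $0<\varepsilon<1$. As $q\to\infty$, uniformly over $\|\mathbf x\|\le1$ with $\|\mathbf x\|_\infty\le\Lambda^{-5/2}$,*
$$\mathbb E\,e^{(\Lambda-\varepsilon)Y}\le e^{o(1)}\qquad\text{and}\qquad\mathbb E\,e^{-\Lambda^{5/4}Y}\le e^{o(1)}.$$

**Theorem 4.** *Assume (2), fix $0<\varepsilon<1$, and let $n=\lceil k\,e^{(\rho-1)(\Lambda-2\varepsilon)}\rceil$. With probability tending to one, the above $m\times n$ matrix has $\delta_k^+\le\delta$ and $\delta_k^-\le\varepsilon$.*

**Proof.** We use a net argument as in [14]. Lemma 2 handles the small elements of the signal, and the coherence handles the large ones.

For two distinct columns, $w\langle\mathbf a_i,\mathbf a_j\rangle$ is a sum of $w$ independent centered terms of modulus at most one, with total variance $w/q$. Apply Bernstein's inequality to its real and imaginary parts. With probability tending to one, the coherence satisfies
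$$\mu=O\Big(\sqrt{\frac{\ln n}{wq}}+\frac{\ln n}w\Big).$$
By (3), $\ln n=O(\rho\Lambda)$ and $k\ge\Lambda^{10}$. Therefore
$$k\mu^2=O(\Lambda/q+\Lambda^2/k)=O(\Lambda^{-8}).$$

For a $k$-sparse unit vector $\mathbf x$, let $\mathbf x'$ be obtained by deleting the elements of modulus greater than $\Lambda^{-5/2}$. Then $\|\mathbf x-\mathbf x'\|_1\le\Lambda^{5/2}$, and so
$$|\mathbf x^*\mathbf E\mathbf x-\mathbf x'^*\mathbf E\mathbf x'|\le2\|\mathbf x-\mathbf x'\|_1\sqrt k\,\mu=O(\Lambda^{-3/2}).\tag{9}$$

For each support of size $k$, fix a $\Lambda^{-2}$-net of its unit sphere. The total number of net points can be taken to be at most
$$\binom nk(3\Lambda^2)^{2k}\le\big(9e\Lambda^4\,n/k\big)^k\le e^{\delta w(\Lambda-2\varepsilon)}.$$
For each net point, Lemma 2 and Markov's inequality give
$$
\begin{aligned}
\Pr\{\mathbf x'^*\mathbf E\mathbf x'>\delta-\Lambda^{-5/4}\}&\le e^{-\delta w(\Lambda-\varepsilon-o(1))},\\
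\Pr\{\mathbf x'^*\mathbf E\mathbf x'<-\varepsilon/2\}&\le e^{-w(\varepsilon\Lambda^{5/4}/2-o(1))}.
\end{aligned}
$$
With probability tending to one, neither event occurs at any net point. By (9), all net points then satisfy
$$-\varepsilon/2-O(\Lambda^{-3/2})\le\mathbf x^*\mathbf E\mathbf x\le\delta-\Lambda^{-5/4}+O(\Lambda^{-3/2}).$$

Let $\mathbf E_S$ be the restriction of $\mathbf E$ to a support $S$. Moving a unit vector to its nearest net point changes the quadratic form by at most $2\Lambda^{-2}\|\mathbf E_S\|$. This shows first that $\|\mathbf E_S\|=O(1)$, and then that the change is $O(\Lambda^{-2})$. Hence $-\varepsilon\le\mathbf x^*\mathbf E\mathbf x\le\delta$ for every $k$-sparse unit vector. $\square$

### C. Maximum Size and Minimum Weight

**Corollary 1.** *For fixed $0<\delta<1$, the formulas (1) hold under (2), and the real formula is attained by ternary matrices. If, in addition, $q$ is a power of two and $w\le2q$, it is attained by the deterministic matrices of Theorem 1.*

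**Proof.** Combine Theorems 3 and 4, letting $\varepsilon$ tend to zero sufficiently slowly. For the last claim take $r=\lfloor\rho\rfloor$. Theorem 1 gives RIP with constant $\delta$ and at least $(2q)^\rho/2$ columns. The factor $k\le w\le2q$ is absorbed in $q^{O(1)}$. $\square$

When $\rho/\ln q\to\infty$, the factor $q^{O(1)}$ can be dropped from (1). Solving for $w$ instead of $n$ gives the sharp form of the bound in [8].

**Corollary 2.** *Fix $0<\delta<1$ and put $B=m/(k\ln(n/k))$. Suppose that $B\to\infty$, $\ln B=o(\ln(n/k))$, $k\ge\ln^{10}m$ and $n\ge m^3$. Over either field, the least weight of an $m\times n$ matrix with unit columns and RIP of order $k$ with constant $\delta$ is*
$$(1+o(1))\,\frac{k\ln(n/k)}{\delta\ln B}.$$
*If the columns are not required to have unit norm, the same formula holds with $\delta$ replaced by $2\delta/(1-\delta)$.*

**Proof.** Fix $c>2/3$ and let $w=\lfloor c\,k\ln(n/k)/(\delta\ln B)\rfloor$. Then $q=\Theta(B\ln B)$ and $\rho\to\infty$. Both $\rho\ln q$ and $\rho\Lambda$ equal $(c+o(1))\ln(n/k)$. Since $\ln(n/k)\ge2\ln m$, condition (2) holds. Theorem 3 excludes every $c<1$, and Theorem 4 supplies a matrix for every $c>1$.

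For the second claim, put $\delta'=2\delta/(1-\delta)$. The columns of a matrix with constant $\delta$ have squared norms at least $1-\delta$. Normalizing them gives $\delta_k^+\le\delta'$, so Theorem 3 applies with $\delta'$.

Conversely, take $0<\delta''<\delta'$ and choose $\varepsilon$ with $(1+\delta'')/(1-\varepsilon)\le1+\delta'$. Apply Theorem 4 with $\delta''$ and multiply the matrix by $\sqrt{(1-\delta)/(1-\varepsilon)}$. The result has RIP with constant $\delta$. Now let $\delta''\to\delta'$. $\square$

## V. Conclusion

Signs enlarge DeVore's matrices by a factor of about two for each unit of allowed overlap. For ternary matrices in block form with $k\le w$, this is optimal within a factor $w$ in the number of columns. In the range (2), the same rate is optimal among all real matrices of the given weight, whereas complex phases raise the factor to $\sqrt{4\pi\ln q}$. Our deterministic construction requires $w\le2q$, and the matrices that attain the bounds elsewhere are random. Finding deterministic ones there remains open, as does determining the factor $q^{O(1)}$ in (1).

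## Appendix: Evaluation of the Exponential Moments

We prove Lemma 2. Let $\nu=1$ for $\mathbb R$ and $\nu=2$ for $\mathbb C$. For a random phase $\zeta$, put $M(t)=\mathbb E\,e^{t\operatorname{Re}\zeta}$. This is $\cosh t$ in the real case and the Bessel function $I_0(t)$ in the complex case. Near zero, for real or imaginary $t$,
$$M(t)=1+\frac{t^2}{2\nu}+O(|t|^4).\tag{10}$$

Define $\phi(t)=\ln\big(1+(M(t)-1)/q\big)$ and $\Lambda'=\Lambda-\varepsilon/2$. We first prove an analogue of the Kearns–Saul inequality [15]: for large $q$,
$$\phi(t)\le\frac{t^2}{4\Lambda'}\qquad(t\ge0).\tag{11}$$
Recall that $I_0(t)\sim e^t/\sqrt{2\pi t}$. Uniformly for $t\ge\Lambda/2$, the ratio $M(t)/q$ is therefore $(1+o(1))e^{t-\Lambda}$ in the real case and $(1+o(1))e^{t-\Lambda}\sqrt{2\Lambda/t}$ in the complex case. There are three ranges.

1. If $t\le\Lambda/2$, then $\phi(t)\le t^2e^t/q\le t^2/(4\Lambda)$.
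2. If $\Lambda/2\le t\le2\Lambda-\Lambda^{2/3}$, then $\phi(t)\le(t-\Lambda)_++\ln4$. This is at most $t^2/(4\Lambda)$, because $t^2/(4\Lambda)-(t-\Lambda)_+\ge\min\{\Lambda/16,\Lambda^{1/3}/4\}$.
3. If $t\ge2\Lambda-\Lambda^{2/3}$, then $\phi(t)\le t-\Lambda+o(1)\le t-\Lambda'\le t^2/(4\Lambda')$.

This proves (11).

Let $\mathbf z=\sum x_i\mathbf s_i$, and let $\mathbf g\in\mathbb F^q$ have independent standard Gaussian real coordinates. We use $\Pr\{|g_1|^2>s\}\le e^{-s/2}$ and
$$\mathbb E\exp\frac{c|g_1|^2}{\nu q}=\Big(1-\frac{2c}{\nu q}\Big)^{-\nu/2}=e^{(c+o(1))/q}\qquad(|c|\le2\Lambda^{5/4}).\tag{12}$$
For $0<\lambda\le\Lambda^{5/4}$, put $t_{il}=\sqrt{2\lambda}\,|x_i||g_l|$. Call $g_l$ *small* if $|g_l|^2\le\Lambda^{9/4}$. In that case $t_{il}^2\le2\Lambda^{-3/2}$ for all $i$, so the relative error in the quadratic term of (10) is $o(1/\lambda)$.

*Positive exponent.* Take $\lambda=\Lambda-\varepsilon$. We use the standard identity $e^{\lambda\|\mathbf z\|^2}=\mathbb E_{\mathbf g}\,e^{\sqrt{2\lambda}\operatorname{Re}\langle\mathbf g,\mathbf z\rangle}$, together with $1+\sum y_l\le\prod(1+y_l)$ for $y_l\ge0$. They give
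$$\mathbb E\,e^{\lambda\|\mathbf z\|^2}=\mathbb E\prod_i\Big(\frac1q\sum_lM(t_{il})\Big)\le\Big(\mathbb E\exp\sum_i\phi(t_{i1})\Big)^q.\tag{13}$$

If $g_1$ is small, (10) gives
$$\sum_i\phi(t_{i1})\le\big(\lambda\|\mathbf x\|^2+o(1)\big)\frac{|g_1|^2}{\nu q}.$$
By (12), this case contributes at most $e^{(\lambda\|\mathbf x\|^2+o(1))/q}$ to the last expectation in (13).

Otherwise, (11) bounds the sum by $(1-\eta)|g_1|^2/2$, where $\eta=\varepsilon/(2\Lambda')$. After rescaling the Gaussian, this case contributes at most
$$\eta^{-\nu/2}e^{-\eta\Lambda^{9/4}/2}=o(1/q).$$
Thus (13) is at most $e^{\lambda\|\mathbf x\|^2+o(1)}$, which is the first claim.

*Negative exponent.* Take $\lambda=\Lambda^{5/4}$. The same identity with an imaginary argument gives
$$\mathbb E\,e^{-\lambda\|\mathbf z\|^2}=\mathbb E\prod_i\Big(\frac1q\sum_lM\big(\sqrt{-1}\,t_{il}\big)\Big).$$
Each factor is real and has absolute value at most one. The event that some $g_l$ is not small therefore contributes at most $q\,e^{-\Lambda^{9/4}/2}=o(e^{-\lambda})$.

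If all $g_l$ are small, the factors are positive, and (10) bounds their product by
$$\exp\Big(-\big(\lambda\|\mathbf x\|^2-o(1)\big)\frac{\|\mathbf g\|^2}{\nu q}\Big).$$
By (12), the whole expectation is at most $e^{-\lambda\|\mathbf x\|^2+o(1)}$, which is the second claim. $\square$
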